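\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\logit}{logit}

\title{A Short Proof of a Corrected Guarantee for\\ Underrepresentation and Intersectional Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
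\maketitle

\begin{abstract}
We study classification when positive examples are dropped from the training data at unknown rates that depend on membership in $k$ overlapping groups. The main theorem of Diana and Tolbert asserts that weights estimated with a small unbiased sample turn the biased empirical loss into an accurate estimate of the true loss. We show that this theorem is false as printed, since its estimator can converge to the wrong value. After two repairs to the estimator, we prove the same conclusion, uniformly over the hypothesis class, in about a page. The proof measures errors in log-odds, a scale on which they add. Our sample sizes differ from the printed ones, which also fail in general, but we recover the printed constants in an explicit range of parameters. Finally, a different way of fitting the weights gives agnostic PAC learning from $O((k+\ln(1/\delta))/\epsilon^2)$ unbiased examples, with no requirement on individual groups.
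\end{abstract}

\section{Introduction}

A person who belongs to several disadvantaged groups may face obstacles that no one of those groups accounts for. This is the subject of intersectionality \citep{crenshaw}, and it has a statistical counterpart. If successful individuals go unrecorded at rates that depend on $k$ group memberships, then a learner faces $2^k$ unknown rates, and most intersections are too small for their rates to be measured directly.

\citet{dt} proposed a way around this difficulty. They assume that memberships are independent among positive examples, both before and after the filtering, so that marginal rates determine the rate of every intersection. Their learner estimates the marginal rates by comparing a small unbiased sample with a large biased one. It then trains on the biased sample, reweighted by the inverse rates. Their main theorem says that the reweighted loss is close to the true loss with high probability.

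Our aim is a simple proof of this guarantee. The printed statement has counterexamples, so we first correct it and then prove the corrected statement.

\subsection{Related Work}

The model extends that of \citet{bs}, who study underrepresentation with two disjoint groups and consider reweighting as one remedy. The intersectional model, the estimation of retention rates by odds ratios, and the use of independence to factor those rates are due to \citet{dt}. We know of no other proof or correction of their theorem.

The closest analyses concern sample selection bias. \citet{cmrr} compare estimated weights with ideal weights on the same sample, and \citet{vact} do so for weighted empirical risk minimization over disjoint strata. We use the same decomposition. \citet{cmm} give learning bounds for known weights.

The tools we use are also known. Our stability step is the bound on total variation distance by Hilbert's projective metric, whose sharp form is given by \citet{cf}. Our second estimator applies the minimum distance method of \citet{yatracos}, as presented by \citet{dl}, to reweightings of a sample. The idea of choosing weights to match an unbiased sample appears in kernel mean matching \citep{kmm}.

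\subsection{Contributions and Novelty}

Our main contribution is a short proof of Theorem~\ref{thm:main}, the corrected guarantee. The argument of \citet{dt} uses thirteen lemmas to follow errors through rates, inverse rates, products and a normalizing constant. Ours uses two concentration lemmas, for two reasons. First, the logarithm of a weight is a signed sum of log-odds, and the log-odds of a normalized loss moves by at most twice the largest error in a log-weight. Second, every true weight is at least one, so the normalizing constant needs no estimate. For finite classes we cite only the inequalities of Hoeffding and Bernstein. For infinite classes we also cite the classical unweighted VC theorem.

We do not prove the printed statement, because it is false. Theorem~\ref{thm:main} has its full conclusion, for all hypotheses at once, and drops one of its three independence assumptions. It changes the algorithm in two places and it changes the sample sizes. Section~\ref{sec:examples} and Appendix~\ref{app:examples} show that each feature we change fails in its printed form. Corollary~\ref{cor:printed} gives a range in which the printed sample sizes suffice with their original constants.

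\section{Preliminaries and Model Overview}

Let $\cD$ be a distribution on $\cX\times\{0,1\}$. Let $G_1,\dots,G_k\subseteq\cX$ be groups with indicators $g_1,\dots,g_k$, and put $G(x)=\{i:x\in G_i\}$. We write $A_i(x)$ for whichever of $G_i$ and $G_i^c$ contains $x$, and we set
\[
\cA=\{\cX,G_1,G_1^c,\dots,G_k,G_k^c\}.
\]
Let $\odds(p)=p/(1-p)$ and $\logit(p)=\ln\odds(p)$. So that all odds are defined, we suppose that both labels occur with positive probability in each $A\in\cA$. Classes of sets satisfy the usual measurability conditions. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

\subsection{The Biased Distribution}

A filter keeps every negative example. It keeps a positive example with a probability $r(x)\in(0,1]$ that depends only on $G(x)$. The \emph{true weights} are
\[
w(x,0)=1,\qquad w(x,1)=1/r(x),\qquad\text{so that}\qquad 1\le w\le W:=\max w.
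\]
The biased distribution $\cD_\beta$ is the law of an example given that it is kept. Its density with respect to $\cD$ is $1/(Zw)$, where $Z$ is the probability of being kept. For $A\subseteq\cX$, define
\[
p_A=\Pr_{\cD}[y=1\mid x\in A],\qquad q_A=\Pr_{\cD_\beta}[y=1\mid x\in A],\qquad \beta_A=\mathbb{E}_{\cD}[r(x)\mid x\in A,\,y=1].
\]
The bias parameters of \citet{dt} are $\beta_0=\beta_\cX$ and $\beta_i=\beta_{G_i}$. Their $p_i$ and $p_{\beta_i}$ are our $p_{G_i}$ and $q_{G_i}$.

\subsection{Independence Assumptions}

The following combines their Assumptions 2.2 and 2.3, and it is in force throughout. We do not need their Assumption 2.1, that the groups are also independent unconditionally.

\begin{ass}\label{ass:indep}
Given $y=1$, the indicators $g_1(x),\dots,g_k(x)$ are mutually independent, both under $\cD$ and under $\cD_\beta$.
\end{ass}

It lets us express the true weights through marginal positive rates. All proofs are in the Appendix.

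\begin{lemma}\label{lem:weights}
For all $A\in\cA$ and $x\in\cX$,
\[
\beta_A=\frac{\odds(q_A)}{\odds(p_A)}\qquad\text{and}\qquad w(x,1)=\beta_\cX^{\,k-1}\prod_{i=1}^k\beta_{A_i(x)}^{-1}.
\]
\end{lemma}

\begin{remark}\label{rem:cells}
\citet{dt} use $\beta_0^{|G(x)|-1}\prod_{i\in G(x)}\beta_i^{-1}$ instead. That is the inverse of the average retention rate over $\bigcap_{i\in G(x)}G_i$, a set that also contains members of further groups. If the two formulas agree for all $x$, then changing one membership shows that $\beta_{G_i^c}=\beta_0$. Since $\beta_0$ is a weighted average of $\beta_{G_i}$ and $\beta_{G_i^c}$, this forces $\beta_i=\beta_0$ for all $i$. Their formula is therefore exact only when $r$ is constant.
\end{remark}

\subsection{Learning from Biased Data}

The learner receives a sample $S$ of $m$ i.i.d.\ examples from $\cD$ and a sample $S_\beta=(z_1,\dots,z_{m_\beta})$ of i.i.d.\ examples from $\cD_\beta$. Let $m_A$ and $m_{\beta,A}$ count the examples of $S$ and $S_\beta$ with $x\in A$. A positive weight function $v$ turns $S_\beta$ into a probability measure,
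\[
\mu_v(E)=\frac{\sum_{j} v(z_j)\,\I_E(z_j)}{\sum_j v(z_j)}.
\]
A hypothesis $h:\cX\to\{0,1\}$ has error set $E_h=\{(x,y):h(x)\ne y\}$. Its \emph{true loss} is $L_\cD(h)=\cD(E_h)$ and its \emph{reweighted loss} is $L_v(h)=\mu_v(E_h)$. With estimated weights, $L_v$ is the normalized reweighted biased empirical risk of \citet{dt}. A class $\cH$ and its family of error sets have the same VC dimension.

\section{Algorithm Overview}

Algorithm~\ref{alg} is the algorithm of \citet{dt} with two repairs. The population rate is estimated by the same odds ratio as the group rates, where they use $\hat q_\cX/\hat p_\cX$. The weights follow Lemma~\ref{lem:weights}, where they use the formula in Remark~\ref{rem:cells}. Only $2k+1$ retention rates are estimated.

\begin{algorithm}[h]
\caption{Repaired Intersectional Bias Learning Algorithm}\label{alg}
\textbf{Input:} samples $S$ and $S_\beta$, and a hypothesis class $\cH$.
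\begin{enumerate}
\item For $A\in\cA$, let $\hat p_A$ and $\hat q_A$ be the positive rates within $A$ in $S$ and in $S_\beta$.
\item Set $\hat\beta_A=\odds(\hat q_A)/\odds(\hat p_A)$.
\item Set $\hat w(x,0)=1$ and $\hat w(x,1)=\hat\beta_\cX^{\,k-1}\prod_{i=1}^k\hat\beta_{A_i(x)}^{-1}$.
\item Return a minimizer of $L_{\hat w}$ over $\cH$.
\end{enumerate}
\end{algorithm}

\subsection{Theorem Overview}

We first recall the printed statement. Put $B=\beta_0^{k-2}(\min_i\beta_i)^{1-k}$ and let $0<\epsilon<1/9$. \citet[Section 3.1]{dt} claim that the reweighted loss of their algorithm is within $\epsilon$ of the true loss, with probability $1-\delta$, provided that
\begin{equation}\label{eq:printed}
m_\beta\ge\frac{121(B-1)^4}{2\epsilon^2}\ln\frac{4|\cH|(k+1)}{\delta},\qquad
\min\{m_Ap_A,\;m_{\beta,A}q_A\}\ge\frac{363(B-1)^2}{\epsilon^2}\ln\frac{4(k+1)}{\delta}
\end{equation}
for $A=G_1,\dots,G_k$. In their statement $|\cH|$ denotes the VC dimension. In ours it denotes the cardinality.

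\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/3$ and $0<\delta<1$, and let $\cH$ have VC dimension $d$. Suppose that
\begin{equation}\label{eq:total}
m_\beta\ge\frac{2W^2}{\epsilon^2}\ln\frac{4|\cH|}{\delta}\qquad\text{or}\qquad m_\beta\ge\frac{CW^2}{\epsilon^2}\Big(d+\ln\frac2\delta\Big).
\end{equation}
Then the following holds with probability at least $1-\delta$. If every $A\in\cA$ satisfies
\begin{equation}\label{eq:counts}
\min\{m_Ap_A(1-p_A),\;m_{\beta,A}q_A(1-q_A)\}\ge\kappa:=\frac{12(2k-1)^2}{\epsilon^2}\ln\frac{8(2k+1)}{\delta},
\end{equation}
then the weights of Algorithm~\ref{alg} are positive and finite, and
\[
|L_{\hat w}(h)-L_\cD(h)|\le\epsilon\qquad\text{for all }h\in\cH.
\]
\end{theorem}

The requirement on unbiased data involves neither $\cH$ nor the retention rates. In it, the factor $(B-1)^2$, which can be exponential in $k$, has become $(2k-1)^2$.

\begin{remark}
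The group counts are random, which is why \eqref{eq:counts} appears inside the probability statement. If the expected counts satisfy \eqref{eq:counts} with $2\kappa$ in place of $\kappa$, then each is at least $8\kappa$. The Chernoff bound $\Pr[N<\mathbb{E}N/2]\le e^{-\mathbb{E}N/8}$ for binomial $N$ then shows that \eqref{eq:counts} fails with probability at most $2(2k+1)e^{-\kappa}\le\delta/4$.
\end{remark}

\begin{corollary}[The printed constants]\label{cor:printed}
Count the complements $G_i^c$ as groups, both in the minimum defining $B$ and in \eqref{eq:printed}. Suppose that $\cH$ is finite, that $B\ge k\ge2$, and that $p_A\le1/2$ for all $A\in\cA$. Then \eqref{eq:printed} implies \eqref{eq:total} and \eqref{eq:counts}.
\end{corollary}

Counting complements leaves $B$ unchanged when $\beta_i\le\beta_0$ for all $i$, that is, when the named groups are the underrepresented ones. The condition $B\ge k$ holds as soon as one group has $\beta_i\le\beta_0/2$, since then $B\ge2^{k-1}$.

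\subsection{Implications for Agnostic PAC Learning}

If $|L_v-L_\cD|\le\epsilon$ on $\cH$ and $\hat h$ minimizes $L_v$, then
\begin{equation}\label{eq:pac}
L_\cD(\hat h)-\epsilon\le L_v(\hat h)\le\inf_{h\in\cH}L_\cD(h)+\epsilon.
\end{equation}
The second inequality is the criterion in Diana and Tolbert's definition of agnostic PAC learning. The two together bound the excess true loss by $2\epsilon$. Theorem~\ref{thm:main} thus gives both guarantees for Algorithm~\ref{alg}.

Condition \eqref{eq:counts} can be removed if the weights are fitted differently. Let $\phi(x,y)=(y,yg_1(x),\dots,yg_k(x))$. Let $\cV$ consist of the functions $e^{\langle\theta,\phi\rangle}$, and let $\cT$ consist of the sets $\{\langle\theta,\phi\rangle>c\}$, for $\theta\in\mathbb{R}^{k+1}$ and $c\in\mathbb{R}$. Writing $\hat\cD$ for the empirical distribution of $S$, define
\[
\Delta(v)=\max_{T\in\cT}|\mu_v(T)-\hat\cD(T)|.
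\]

\begin{theorem}\label{thm:pac}
Let $\epsilon,\delta\in(0,1)$, let $\cH$ have VC dimension $d$, and choose $\tilde w\in\cV$ with $\Delta(\tilde w)\le\inf_{\cV}\Delta+\epsilon/6$. If
\[
m\ge\frac{C}{\epsilon^2}\Big(k+\ln\frac2\delta\Big)\qquad\text{and}\qquad m_\beta\ge\frac{CW^2}{\epsilon^2}\Big(d+k+\ln\frac2\delta\Big),
\]
then with probability at least $1-\delta$ we have $|L_{\tilde w}(h)-L_\cD(h)|\le\epsilon$ for all $h\in\cH$. In particular, \eqref{eq:pac} holds with $v=\tilde w$.
\end{theorem}

These sample sizes depend on the distributions only through $W$. We do not claim that $\tilde w$ can be computed in time polynomial in $k$.

\section{Counterexamples}\label{sec:examples}

Unless we say otherwise, $k=1$, the feature $x$ and the label $y$ are independent fair bits, $G_1=\{1\}$, and $\cH$ consists of the two constant hypotheses. Both have true loss $1/2$, and their reweighted losses sum to one. All three independence assumptions of \citet{dt} hold in this section.

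\begin{example}[The population rate]
Let $r\equiv1/2$, so that their formula for the true weights is exact. Then $q_\cX=1/3$, and their estimate $\hat q_\cX/\hat p_\cX$ of $\beta_0=1/2$ tends to $2/3$ as the samples grow. The reweighted masses of the points $(x,y)=(0,0),(1,0),(1,1),(0,1)$ tend to the proportions $1:1:1:\frac34$. So the reweighted loss of $h\equiv0$ tends to $7/15$. For $\epsilon<1/30$, with probability tending to one, \eqref{eq:printed} holds and the claimed conclusion fails for both hypotheses. Larger sample sizes cannot rescue the printed algorithm.
\end{example}

\begin{example}[The formula for the weights]
Let $r(1)=1/2$ and $r(0)=1$. Give their algorithm the exact values $\beta_1=1/2$ and $\beta_0=3/4$. The proportions become $1:1:1:\frac43$, and the reweighted loss of $h\equiv0$ tends to $7/13$. So the first repair is not enough without the second.
\end{example}

The remaining examples concern \eqref{eq:printed}, and they apply to the repaired algorithm as well.

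\begin{example}[The factor $B-1$]
Let $r\equiv1$ and let $\Pr[y=1]$ be irrational. Then $B=1$, so \eqref{eq:printed} holds for all sample sizes and all $\epsilon$. For fixed sample sizes, the reweighted loss takes finitely many values, all rational. For small $\epsilon$, none is within $\epsilon$ of the true loss.
\end{example}

\begin{example}[The logarithm of the VC dimension]
Let $r\equiv1/2$. Append to $x$ an independent coordinate uniform on $\{1,\dots,d\}$, and let $\cH$ contain all Boolean functions of it. The printed statement allows $m_\beta=O(\ln d)$. As $d\to\infty$, the sampled coordinates are distinct with probability tending to one. The output then has reweighted loss $0$ and true loss $1/2$.
\end{example}

\begin{example}[Negative examples and complements]
Let $r\equiv1/2$ and $\Pr[y=1]\to1$. The sizes required by \eqref{eq:printed} stay bounded. With probability tending to one, samples of those sizes contain no negative example, and the odds ratios are undefined. Next let the labels be fair, with $r(1)=1$ and $r(0)\to0$. The required sizes again stay bounded, because $B\to2$, although $W\to\infty$. With probability tending to one, $S_\beta$ misses the point $(0,1)$, which carries a quarter of the true mass.
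\end{example}

\section{Conclusion}

The guarantee proposed by Diana and Tolbert holds once non-membership is treated like membership, all rates are estimated by odds ratios, and the sample sizes are corrected. Its proof needs one concentration bound for log-odds and one for the ideally weighted sample. Under Assumption~\ref{ass:indep}, the factor $k^2$ is necessary for Algorithm~\ref{alg} (Example~\ref{ex:square}), and Theorem~\ref{thm:pac} reduces it to $k$ by changing the estimator. We have not tried to optimize the dependence on $W$.

\appendix
\section{Appendix}

We use three standard facts. The first two are in \citet[Chapter 2]{blm}, and the third is in \citet[Theorem 6.8]{ssbd}.
\begin{itemize}
\item \textbf{Hoeffding.} The average of $n$ i.i.d.\ variables in an interval of length $W$ is more than $a$ from its mean with probability at most $2e^{-2na^2/W^2}$.
\item \textbf{Bernstein.} For Bernoulli$(p)$ variables, that probability is at most $2e^{-na^2/(2p(1-p)+2a/3)}$.
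\item \textbf{VC theorem.} Let $\eta,\gamma\in(0,1)$, and draw $n\ge C(d+\ln(2/\gamma))/\eta^2$ i.i.d.\ points. With probability at least $1-\gamma$, every set in a given class of VC dimension $d$ has empirical frequency within $\eta$ of its probability.
\end{itemize}

\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Passing from $\cD$ to $\cD_\beta$ multiplies the mass of $A\times\{1\}$ by $\beta_A/Z$ and the mass of $A\times\{0\}$ by $1/Z$. This gives the first identity. It also gives
\[
\frac{\beta_A}{\beta_\cX}=\frac{\Pr_{\cD_\beta}[A\mid y=1]}{\Pr_{\cD}[A\mid y=1]}
\]
for any $A\subseteq\cX$ for which the denominator is positive. Take $A=\bigcap_iA_i(x)$, so that $\beta_A=r(x)$. Both probabilities factor by Assumption~\ref{ass:indep}, and hence $r(x)/\beta_\cX=\prod_i(\beta_{A_i(x)}/\beta_\cX)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part A treats the true weights, Part B treats a single log-odds, and Part C combines them.

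\subsubsection{Part A}

\begin{lemma}\label{lem:ideal}
Let $\eta,\gamma\in(0,1)$, and let $\cE$ be a class of subsets of $\cX\times\{0,1\}$ with VC dimension $d$. Suppose that $m_\beta\ge\frac{W^2}{2\eta^2}\ln\frac{2|\cE|}{\gamma}$ or that $m_\beta\ge\frac{CW^2}{\eta^2}(d+\ln\frac2\gamma)$. Then with probability at least $1-\gamma$, we have $|\mu_w(E)-\cD(E)|\le\eta$ for all $E\in\cE$.
\end{lemma}

\begin{proof}
Let $f_E=w\cdot(\I_E-\cD(E))$. Its values lie in an interval of length $W$, and its mean under $\cD_\beta$ is $Z^{-1}\mathbb{E}_\cD[\I_E-\cD(E)]=0$. Since $w\ge1$,
\[
|\mu_w(E)-\cD(E)|=\frac{|\sum_jf_E(z_j)|}{\sum_jw(z_j)}\le\Big|\frac1{m_\beta}\sum_jf_E(z_j)\Big|.
\]
In the first case, Hoeffding's inequality and a union bound finish the proof.

In the second case, write $f_E=\int_0^W(\I_{E\cap\{w>s\}}-\cD(E)\,\I_{\{w>s\}})\,ds$. The sets $\{w>s\}$ are nested, so they have VC dimension at most one. The sets $E\cap\{w>s\}$ have VC dimension at most $d+1$. Indeed, if they shatter a finite set, then any threshold that admits its point of least weight admits all its points, so $\cE$ shatters the remaining points. Apply the VC theorem to these two classes with accuracy $\eta/(2W)$ and failure probability $\gamma/2$, and integrate over $s$.
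\end{proof}

\subsubsection{Part B}

\begin{lemma}\label{lem:logit}
Let $\hat p$ be the average of $n$ independent Bernoulli$(p)$ variables, where $0<p<1$. For $0<t\le1/6$,
\[
\Pr\big[\,|\logit\hat p-\logit p|>t\,\big]\le2e^{-np(1-p)t^2/3}.
\]
\end{lemma}

\begin{proof}
Write $\hat p=p+up(1-p)$ and put $s=t/(1+t)$. If $|u|\le s$, then
\[
|\logit\hat p-\logit p|=\big|\ln(1+u(1-p))-\ln(1-up)\big|\le\frac{|u|}{1-s}\le t,
\]
because the two arguments of $\ln$ differ by $|u|$ and are at least $1-s$. Bernstein's inequality gives $\Pr[|u|>s]\le2e^{-np(1-p)s^2/(2+2s/3)}$. Finally, $s^2/(2+2s/3)\ge t^2/3$, since $6t/7\le s\le1/7$.
\end{proof}

\subsubsection{Part C}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:ideal} to the error sets. Outside an event of probability at most $\delta/2$,
\begin{equation}\label{eq:half}
|L_w(h)-L_\cD(h)|\le\epsilon/2\qquad\text{for all }h\in\cH.
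\end{equation}

Put $t=\epsilon/(4k-2)$ and fix $A\in\cA$. Given which examples of $S$ fall in $A$, their labels are independent Bernoulli$(p_A)$ variables. By Lemma~\ref{lem:logit}, the probability that $m_Ap_A(1-p_A)\ge\kappa$ and yet $|\logit\hat p_A-\logit p_A|>t$ is at most $2e^{-\kappa t^2/3}=\delta/(4(2k+1))$. The same holds for $\hat q_A$. So outside a further event of probability at most $\delta/2$, condition \eqref{eq:counts} implies that all $2(2k+1)$ empirical log-odds are within $t$ of their true values.

The rest is deterministic. By Lemma~\ref{lem:weights}, each $\ln\hat\beta_A$ is within $2t$ of $\ln\beta_A$. The log-weight of a positive example is a signed sum of $2k-1$ such terms, and negative examples have exact weights. Hence
\[
|\ln\hat w-\ln w|\le(2k-1)\cdot2t=\epsilon\qquad\text{everywhere}.
\]
If $h$ errs on all of $S_\beta$ or on none of it, then $L_{\hat w}(h)=L_w(h)$. Otherwise
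\[
\logit L_v(h)=\ln\sum_{j:\,z_j\in E_h}v(z_j)-\ln\sum_{j:\,z_j\notin E_h}v(z_j),
\]
and replacing $v=w$ by $v=\hat w$ moves each logarithm by at most $\epsilon$. The derivative of $\logit$ is at least $4$, so $|L_{\hat w}(h)-L_w(h)|\le2\epsilon/4=\epsilon/2$. Adding \eqref{eq:half} completes the proof.
\end{proof}

The last step holds for every weight function close to $w$. It therefore does not matter that $\hat w$ is computed from the sample it reweights.

\subsection{Proof of Corollary~\ref{cor:printed}}

\begin{proof}
Let $\rho=\beta_0/\min_{A\in\cA}\beta_A\ge1$. Since $\beta_0$ is an average of $\beta_{G_1}$ and $\beta_{G_1^c}$, we have $B=\rho^{k-1}/\beta_0$. Lemma~\ref{lem:weights} and $B\ge k\ge2$ give
\[
W\le\rho^k/\beta_0\le B^2\le4(B-1)^2.
\]
So $2W^2\le32(B-1)^4$, and the first inequality of \eqref{eq:printed} implies \eqref{eq:total}.

For $k\ge2$ we have $2k-1\le3(k-1)\le3(B-1)$. We also have $(2k+1)^2\le(k+1)^3$, which gives $8(2k+1)/\delta\le(4(k+1)/\delta)^{3/2}$. Therefore
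\[
2\kappa\le\frac{324(B-1)^2}{\epsilon^2}\ln\frac{4(k+1)}{\delta}.
\]
Thus \eqref{eq:printed} gives $\min\{m_Ap_A,m_{\beta,A}q_A\}\ge2\kappa$ for every $A\ne\cX$ in $\cA$. The same follows for $A=\cX$, because $p_\cX\ge\min\{p_{G_1},p_{G_1^c}\}$, and likewise for $q_\cX$. Since $q_A\le p_A\le1/2$, condition \eqref{eq:counts} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}

\begin{proof}
Put $\eta=\epsilon/6$. The sets in $\cT$ are preimages of halfspaces of $\mathbb{R}^{k+1}$, so $\cT$ has VC dimension at most $k+2$. By the VC theorem and Lemma~\ref{lem:ideal}, with probability at least $1-\delta$, the measure $\hat\cD$ is within $\eta$ of $\cD$ on $\cT$, and $\mu_w$ is within $\eta$ of $\cD$ both on $\cT$ and on the error sets. Then $\Delta(w)\le2\eta$. Lemma~\ref{lem:weights} shows that $w\in\cV$, so $\Delta(\tilde w)\le3\eta$.

The logarithm of the ratio of $\mu_{\tilde w}$ to $\mu_w$ is an affine function of $\phi$. So the sample points at which $\mu_{\tilde w}$ exceeds $\mu_w$ are exactly those in some $T\in\cT$, and this set attains the total variation distance between the two measures. For every $h\in\cH$,
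\[
|L_{\tilde w}(h)-L_w(h)|\le\mu_{\tilde w}(T)-\mu_w(T)\le\Delta(\tilde w)+\Delta(w)\le5\eta.
\]
Adding $|L_w(h)-L_\cD(h)|\le\eta$ completes the proof.
\end{proof}

\section{Additional Examples}\label{app:examples}

These two examples show that Algorithm~\ref{alg} needs a factor polynomial in $k$. They are not used in the proofs above.

In both, $\cX=\{0,1\}^k$, $G_i=\{x:x_i=1\}$, the label is a fair bit, and each $x_i$ is a fair bit given $y=0$. We take $r\equiv1/2$, so $B=W=2$. For fixed $\delta$, condition \eqref{eq:printed} then asks for only $O(\epsilon^{-2}\ln(k+1))$ unbiased examples.

Let $\hat a_i$ and $\hat c_i$ be the frequencies of $x_i=1$ among the positive and the negative examples of $S$. If one of them is undefined or equals $0$ or $1$, then the algorithm is undefined, which we count as a failure. Otherwise, fix $S$ and let $m_\beta\to\infty$. Note that $\odds(\hat p_{G_i})/\odds(\hat p_\cX)=\hat a_i/\hat c_i$, and similarly for complements and for $S_\beta$. It follows that $\mu_{\hat w}$ converges to the probability measure $\mu$ given, up to one common factor, by
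\begin{equation}\label{eq:limit}
\mu(x,0)\propto\Pr_\cD[x\mid y=0],\qquad
\mu(x,1)\propto\odds(\hat p_\cX)\prod_{i=1}^k\Big(\frac{\hat a_i}{2\hat c_i}\Big)^{x_i}\Big(\frac{1-\hat a_i}{2(1-\hat c_i)}\Big)^{1-x_i}.
\end{equation}

\begin{example}[Order $k$ is needed under all three original assumptions]
Let $(x,y)$ be uniform, and let $\cH$ contain all Boolean functions. Each has true loss $1/2$. Under $\mu$, given $y=1$, the $x_i$ are independent with means $(1+u_i)/2$, where
\[
|u_i|=\frac{|\hat a_i-\hat c_i|}{\hat a_i(1-\hat c_i)+\hat c_i(1-\hat a_i)}\ge|\hat a_i-\hat c_i|.
\]
Using $\min\{a,b\}\le\sqrt{ab}$, the limiting reweighted loss of the output is
\[
\sum_x\min\{\mu(x,0),\mu(x,1)\}\le\frac12\prod_i\frac{\sqrt{1+u_i}+\sqrt{1-u_i}}{2}\le\frac12\prod_i\Big(1-\frac{(\hat a_i-\hat c_i)^2}{8}\Big).
\]
Condition on the labels of $S$, with $m_+\ge1$ positive and $m_-\ge1$ negative. The factors on the right are then independent, and $\mathbb{E}(\hat a_i-\hat c_i)^2=\frac1{4m_+}+\frac1{4m_-}\ge\frac1m$. So the right side has expectation at most $\frac12e^{-k/(8m)}$. By Markov's inequality, accuracy $1/10$ with probability $1/2$ requires $m=\Omega(k)$.
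\end{example}

\begin{example}[Order $k^2$ is needed under Assumption~\ref{ass:indep}]\label{ex:square}
Given $y=1$, let the $x_i$ be independent with mean $3/4$. Given $y=0$, let them all equal one fair bit, so that the $\hat c_i$ share a value $\hat c$. The rates $p_A$ are $1/2$, $3/5$ and $1/3$. The hypothesis $h\equiv0$ has true loss $1/2$. By \eqref{eq:limit}, the log-odds of its limiting reweighted loss is
\[
\logit\hat p_\cX+\sum_{i=1}^k\ln\Big(\frac{\hat a_i}{2\hat c}+\frac{1-\hat a_i}{2(1-\hat c)}\Big)
=4\Big(\hat p_\cX-\frac12\Big)-k\Big(\hat c-\frac12\Big)+O_P(1/m),
\]
by Taylor expansion for fixed $k$ as $m\to\infty$. The two linear terms are uncorrelated, and their sum is asymptotically normal with variance $(4+k^2/2)/m$. As $\epsilon\to0$, accuracy $\epsilon$ with probability $1/2$ therefore requires $m=\Omega(k^2/\epsilon^2)$. This matches \eqref{eq:counts} up to the logarithmic factor.
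\end{example}

\end{document}
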